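# A contraction proof of asymptotic normality for residual inclusion with a frailty in the Cox Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage residual inclusion with an individual Gaussian frailty (2SRI-F) estimates a conditional hazard ratio from an instrumental variable. Martínez-Camblor et al. stated that this estimator is asymptotically normal with an estimable variance. We give a self-contained proof that uses no limit theory for frailty models. The first-stage residual is removed by an exact change of coordinates, and the likelihood equation for the baseline hazard is shown to be a contraction on the logarithmic scale. What remains is a smooth problem in four parameters. The original statement needs correction. Its censoring condition does not identify the treatment effect, normality can fail when the frailty variance is zero, and its variance omits a first-stage term. We prove the corrected theorem, allowing unbounded covariates and an estimated frailty variance.

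*Keywords:* Control function; Log-normal frailty; Profile likelihood; Contraction mapping.

---

The proportional hazards model (Cox, 1972) is often fitted to observational data in which an unrecorded variable affects both treatment and survival. Given an instrumental variable, two-stage residual inclusion (Terza et al., 2008) regresses the treatment on the instrument and adds the residual to the outcome model. The residual captures only part of the omitted variable, and the remainder still distorts the hazard ratio. Martínez-Camblor et al. (2019) proposed absorbing that remainder in a Gaussian frailty. Their theorem, which we quote from the 2017 arXiv version, asserts that the resulting estimator is asymptotically normal.

Their argument rewrites the outcome model as a frailty model and refers to Ripatti and Palmgren (2000) and Vaida and Xu (2000), two papers on fitting algorithms, for the limit law. It is incomplete. In the confounded case its frailty is a multiple of the first-stage noise, which is correlated with the residual, and the error from estimating the residual is dropped although it has order $n^{-1/2}$.

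Rigorous theory for frailty likelihoods goes back to Murphy (1994, 1995) and Parner (1998). The closest result is that of Kosorok, Lee and Fine (2004), which covers individual log-normal frailties. This line of proof needs a compactness argument for the estimated hazards, Donsker classes of scores, and the inversion of an infinite-dimensional information operator. Kosorok et al. also require bounded covariates, whereas a treatment with Gaussian noise is unbounded. Orihara (2022) appeals to the same kind of theory for a different instrumental variable estimator with a fixed frailty variance.

Our proof replaces those tools with one inequality. A subject's posterior mean risk $q(x)$ decreases with the cumulative baseline hazard $x$, but $xq(x)$ increases. This makes the equation for the logarithms of the baseline jumps a contraction, which gives the existence, smoothness and convergence of the profile likelihood together. The equation itself appears in Kosorok et al. (2004). Hirose (2016) obtained local differentiability of such fixed points by assuming contraction at the true parameter, and verified it for the proportional odds model under an extra moment condition. Here contraction holds at every parameter value without such a condition, because distance is measured on the logarithmic scale, as in Thompson (1963).

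The other ideas are borrowed. Gaussian conditioning and the change of coordinates are familiar from probit models (Rivers and Vuong, 1988). Concavity in the log-jumps was used by Hunter and Lange (2002), and identification near the time origin follows Elbers and Ridder (1982). The orthogonality of the profile score is as in Severini and Wong (1992) and Slud and Vonta (2005).

The contributions are (i) a complete proof of the theorem in corrected form, (ii) the correct asymptotic variance, and (iii) counterexamples showing that the literal statement cannot be proved. Section 1 gives the model, Section 2 the estimator, theorem and proof, and Section 3 the counterexamples. Section 4 discusses the scope of the result.

## 1. Notation and models

Let $Y$ be the survival time, $C$ the censoring time, $X$ the treatment, $Z$ a measured covariate, $U$ an unmeasured covariate and $W$ the instrument. We observe $n$ independent copies of $O=(T,\delta,D)$, where $T=\min(Y,C)$, $\delta=1\{Y\le C\}$ and $D=(X,Z,W)^\top$. The law of $O$ is $P$, the empirical law is $P_n$, and $Qg=\int g\,dQ$. The causal models are

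$$\lambda(t\mid X,Z,U)=\lambda_0(t)\exp\{\beta_0+\beta_XX+\beta_ZZ+\beta_UU\},\tag{1}$$

$$X=\alpha_0+\alpha_WW+\alpha_ZZ+\alpha_UU+\epsilon.\tag{2}$$

We assume the following.

- **A1 (instrument).** $\alpha_W\ne0$, $W\perp Y\mid(X,Z,U)$ and $W\perp U\mid Z$.
- **A2 (normality).** $\epsilon\sim N(0,\sigma_\epsilon^2)$ is independent of $(W,Z,U)$. Given $Z$, the variable $U$ is normal with mean affine in $Z$ and constant variance $\sigma_U^2$. Both variances are positive.
- **A3 (censoring).** $C\perp Y\mid D$.
- **A4 (regularity).** Follow-up ends at a time $\tau$, with $C\le\tau$, $P(C=\tau\mid D)>0$ almost surely, and $0<\int_0^\tau\lambda_0<\infty$. The pair $(W,Z)$ has a nonsingular covariance matrix and finite exponential moments of all orders.

A1 is the original instrument assumption. A2 is our reading of the original requirement that $U$ be normal and $Z$ exogenous. It covers both $U\perp Z$ and jointly normal $(U,Z)$. A3 replaces the original condition $C\perp Y\mid(D,U)$, which is insufficient (Section 3.1). It follows from that condition if also $C\perp U\mid D$, as Orihara (2022) assumes. The original lists no regularity conditions. A4 is the usual finite-horizon setting, with bounded covariates relaxed so that Gaussian ones are allowed.

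Replacing $U$ by $U-E[U\mid Z]$ changes only the intercepts and the coefficients of $Z$. We therefore take $U$ to be centred and independent of $(W,Z)$. Put

$$R=\alpha_UU+\epsilon,\qquad \beta_R=\frac{\beta_U\alpha_U\sigma_U^2}{\operatorname{Var}R},\qquad v_0=\frac{\beta_U^2\sigma_U^2\sigma_\epsilon^2}{\operatorname{Var}R},$$

$$\gamma_0=(\beta_X+\beta_R,\ \beta_Z-\beta_R\alpha_Z,\ -\beta_R\alpha_W)^\top,\qquad\theta_0=(\gamma_0,v_0).$$

If $U$ is a confounder, that is, $\alpha_U\beta_U\ne0$, then $v_0>0$ and $\gamma_0\ne0$.

## 2. The 2SRI-F methodology

**Step 1.** Regress $X$ on $(1,W,Z)$ by least squares, and let $\hat R=X-\hat\alpha_0-\hat\alpha_WW-\hat\alpha_ZZ$.

**Step 2.** Fit by maximum likelihood the Cox model with linear predictor $\eta=b_XX+b_ZZ+b_R\hat R+F$, where $F\sim N(-v/2,v)$. That is, maximize

$$P_n\Big[\delta\log\Delta\Lambda(T)+\log E_F\exp\{\delta\eta-\Lambda(T)e^{\eta}\}\Big].\tag{3}$$

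The maximizing $b_X$ is $\hat\beta_X^{\rm IV}$.

Here $\Lambda$ ranges over all step functions with positive jumps $\Delta\Lambda$ at the observed failure times. It absorbs the intercept, so the mean of $F$ is only a normalization. The vector $b$ ranges over a compact set with $(\beta_X,\beta_Z,\beta_R)$ in its interior, and $v$ ranges over $[0,\bar v]$ with $\bar v>v_0$.

### 2.1 Asymptotic properties of $\hat\beta_X^{\rm IV}$

**Theorem.** *Assume (1), (2) and A1–A4. Then $\hat\beta_X^{\rm IV}$ exists with probability tending to one and is consistent. If $v_0>0$ and $\gamma_0\neq0$, in particular whenever $U$ is a confounder, then*

$$\sqrt n\,(\hat\beta_X^{\rm IV}-\beta_X)\xrightarrow{\ \mathcal L\ }N(0,\sigma^2),\qquad \sigma^2=a^\top I^{-1}a+\frac{\beta_R^2}{\alpha_W^2}\,\omega^2.\tag{4}$$

*Here $a=(1,0,1/\alpha_W,0)^\top$, $I$ is the positive definite profile information for $\theta_0$, and $\omega^2$ is the asymptotic variance of $\sqrt n(\hat\alpha_W-\alpha_W)$. A consistent estimator of $\sigma^2$ is*

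$$\hat\sigma^2=n\big\{\mathrm{se}_2^2+(\hat b_R/\hat\alpha_W)^2\,\mathrm{se}_1^2\big\},$$

*where $\mathrm{se}_1$ is the least squares standard error of $\hat\alpha_W$ and $\mathrm{se}_2$ is the standard error of $\hat b_X$ from the observed profile information of Step 2.*

*If the frailty law is specified completely, so that $v$ is held at $v_0$, the same conclusions hold for all $v_0$ and $\gamma_0$, with the last coordinate deleted from $a$ and $I$.*

*Proof.* Write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. We use one maximal inequality: if $Pg^2<\infty$, then

$$E\sup_t\big|(P_n-P)[g\,1\{T\le t\}]\big|^2\le16\,Pg^2/n,\tag{5}$$

and likewise with $T\ge t$. To see this, symmetrize with random signs, order the sample by $T$, and apply Doob's $L^2$ inequality to the partial sums. Symmetrization and Doob's inequality each contribute a factor 4.

**(a) Removing the residual.** The variable $F=\beta_UU-\beta_RR-v_0/2$ is $N(-v_0/2,v_0)$ and uncorrelated with $R$. The pair $(F,R)$ is Gaussian and independent of $(W,Z)$, so $F$ is independent of $D$. Since $R=X-\alpha_0-\alpha_WW-\alpha_ZZ$, the exponent in (1) is a constant plus $\gamma_0^\top D+F$. By A1, the cumulative hazard of $Y$ given $(D,F)$ is therefore $\Lambda_0(t)e^{\gamma_0^\top D+F}$, where $\Lambda_0(t)$ is a constant multiple of $\int_0^t\lambda_0$.

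In the sample, $b_XX+b_ZZ+b_R\hat R$ is likewise a constant plus $\gamma^\top D$, with

$$\gamma=(b_X+b_R,\ b_Z-b_R\hat\alpha_Z,\ -b_R\hat\alpha_W)^\top.$$

The constant is absorbed by $\Lambda$. Thus Step 2 is exactly a frailty regression on $D$ with parameter $\theta=(\gamma,v)$, and

$$\hat\beta_X^{\rm IV}=\hat\gamma_X+\hat\gamma_W/\hat\alpha_W.\tag{6}$$

The linear map $b\mapsto\gamma$ converges to an invertible map. So, with probability tending to one, the range of $\theta$ lies in a fixed compact box $\Theta\subset\mathbb R^3\times[0,\bar v]$ and contains a fixed neighbourhood of $\theta_0$ in $\Theta$. Derivatives on the faces of $\Theta$ are one-sided.

**(b) One subject's likelihood.** For fixed $(\delta,D)$, $x\ge0$ and $\eta\sim N(m,v)$ with $m=\gamma^\top D-v/2$, define

$$\psi(\theta,x)=\log E\,e^{\delta\eta-xe^\eta},\qquad q=-\psi',\qquad r=xq.$$

A prime denotes $\partial_x$ and a dot will denote $\partial_\theta$. Let $\langle\cdot\rangle$ be expectation under the law of $\eta$ reweighted by $e^{\delta\eta-xe^\eta}$. Then $q=\langle e^\eta\rangle>0$ and $q'=\langle e^\eta\rangle^2-\langle e^{2\eta}\rangle\le0$.

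Call a function *tame* if it is bounded by $ce^{c|D|}$ for some constant $c$. By A4, tame functions have all moments. The function $\psi$ and each of its derivatives are tame, uniformly for $\theta\in\Theta$ and bounded $x$. Indeed, $\partial_x$, $\partial_\gamma$ and $\partial_v$ act under the expectation as $-e^\eta$, $D\,\partial_\eta$ and $\frac12(\partial_\eta^2-\partial_\eta)$. Each derivative of $\psi$ is thus a polynomial in $x$, $D$ and the moments $\langle e^{k\eta}\rangle$, $k\ge1$. An increasing and a decreasing function of $\eta$ have nonpositive covariance, so $\langle e^{k\eta}\rangle\le Ee^{(k+\delta)\eta}/Ee^{\delta\eta}$, which is tame. Finally, $\psi(\theta,0)=\delta\gamma^\top D$.

The key facts are

$$r'>0,\qquad\text{and}\qquad \log r+vr\ge m+\log x\quad(x>0).\tag{7}$$

For $v=0$ they follow from $r=xe^m$, and at $x=0$ we have $r'=q$. Otherwise, the reweighted density of $y=\eta+\log x$ is proportional to

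$$\exp\{\delta y-e^y-(y-m-\log x)^2/(2v)\},$$

and $r=\langle e^y\rangle$. Differentiating in $\log x$ gives $xr'=\operatorname{Cov}(e^y,y)/v>0$. The $y$-derivative of the log-density has mean zero, so $\langle y\rangle=m+\log x+v(\delta-r)$. Jensen's inequality $\langle y\rangle\le\log r$ completes (7). In particular, $r\to\infty$ as $x\to\infty$, uniformly for $\theta\in\Theta$ and bounded $D$.

**(c) The contraction.** For $Q\in\{P,P_n\}$ and a bounded Borel function $f$ on $[0,\tau]$, put

$$\begin{aligned}
\Lambda_{Q,f}(t)&=Q\big[\delta\,1\{T\le t\}e^{f(T)}\big],\\
\ell_Q(\theta,f)&=Q\big[\delta f(T)+\psi(\theta,\Lambda_{Q,f}(T))\big],\\
\Phi_Q(\theta,f)(t)&=-\log Q\big[1\{T\ge t\}\,q(\theta,\Lambda_{Q,f}(T))\big].
\end{aligned}$$

Failure times are almost surely distinct. Writing the jumps in (3) as $e^{f(T_i)}/n$ therefore turns (3) into $\ell_{P_n}$, up to a term free of the parameters. By Fubini's theorem, the derivative in a direction $k$ is

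$$\partial_f\ell_Q[k]=Q\Big[\delta k(T)-q\int_{[0,T]}k\,d\Lambda_{Q,f}\Big]=Q\big[\delta k(T)\{1-e^{(f-\Phi_Q)(T)}\}\big].\tag{8}$$

Hence a fixed point of $\Phi_Q(\theta,\cdot)$ is a stationary point of $\ell_Q(\theta,\cdot)$. For $Q=P_n$ it is a global maximizer, because $\ell_{P_n}$ is concave in $f$. Indeed, each $\Lambda_{P_n,f}(T_i)$ is log-convex in $f$ or identically zero, and $y\mapsto\psi(\theta,e^y)$ is decreasing and concave since its derivative is $-r$.

The true baseline is a fixed point. Let $f_0(t)=-\log P[1\{T\ge t\}q(\theta_0,\Lambda_0(T))]$, which is bounded because $P(T=\tau)>0$. By A3, the law of $O$ is unchanged if we take $C$ independent of $(Y,F)$ given $D$. Bayes' formula then gives $q(\theta_0,\Lambda_0(T))=E[e^{\gamma_0^\top D+F}\mid O]$, so

$$P(\delta=1,\,T\in dt)=E\big[1\{T\ge t\}e^{\gamma_0^\top D+F}\big]\,d\Lambda_0(t)=e^{-f_0(t)}\,d\Lambda_0(t).$$

Thus $\Lambda_{P,f_0}=\Lambda_0$ and $\Phi_P(\theta_0,f_0)=f_0$.

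Choose $d$ so that $A=\{T=\tau,\ |D|\le d\}$ has positive probability. The bounds below have nonrandom constants and are uniform in $\theta\in\Theta$. They use only $Q(A)\ge P(A)/2$ and $QG\le2PG$ for finitely many positive tame functions $G$. They therefore hold for $P$, and for $P_n$ with probability tending to one.

If $\|f\|\le M$, then $0\le\Lambda_{Q,f}\le e^M$. Since $q$ is nonincreasing in $x$,

$$e^{-M}Q(A)\inf_{\Theta,A}r(\theta,e^M)\ \le\ e^{-\Phi_Q(\theta,f)(t)}\ \le\ Q\big[\sup_\Theta q(\theta,0)\big].$$

By (7), we can fix $M>\|f_0\|$ so large that the left side exceeds $e^{-M}$ and the right side is below $e^M$. Then $\Phi_Q(\theta,\cdot)$ maps the ball $\|f\|\le M$ into its interior. On this ball, with $x=\Lambda_{Q,f}(T)$, we have $|\int_{[0,T]}k\,d\Lambda_{Q,f}|\le x\|k\|$ and $0\le-xq'=q-r'$. Consequently,

$$\big|\partial_f\Phi_Q[k](t)\big|\le\frac{Q[1\{T\ge t\}(q-r')]}{Q[1\{T\ge t\}\,q]}\,\|k\|\le\kappa\|k\|,\qquad \kappa=1-\tfrac12e^{-M}P(A)\min r'<1.\tag{9}$$

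The minimum is over $\theta\in\Theta$, $0\le x\le e^M$, $|D|\le d$ and $\delta\in\{0,1\}$. It is positive by (7) and compactness.

Banach's theorem gives a unique fixed point in the ball, denoted $f_\theta$ for $Q=P$ and $f_{n,\theta}$ for $Q=P_n$. In particular $f_{\theta_0}=f_0$. The profile log-likelihood of Step 2 is $p_n(\theta)=\ell_{P_n}(\theta,f_{n,\theta})$, and we set $p(\theta)=\ell_P(\theta,f_\theta)$.

**(d) Convergence of the profile.** By tameness and $e^{-\Phi_Q}\ge e^{-M}$, the maps $\Phi_Q$ and $\ell_Q$ have bounded derivatives of each fixed order in $(\theta,f)$ on the ball. By (9), $\mathrm{Id}-\partial_f\Phi_Q$ has an inverse of norm at most $1/(1-\kappa)$. The implicit function theorem shows that the fixed points, and hence $p_n$ and $p$, are smooth in $\theta$, with derivatives up to order three bounded by a constant.

Fix $\theta$. By (5), $\|\Lambda_{P_n,f_\theta}-\Lambda_{P,f_\theta}\|=O_P(n^{-1/2})$. By tameness, replacing the first function by the second in $\Phi_{P_n}(\theta,f_\theta)$ or $\ell_{P_n}(\theta,f_\theta)$ costs $O_P(n^{-1/2})$. This leaves averages of fixed functions, to which (5) applies again. So $\ell_{P_n}(\theta,f_\theta)\to p(\theta)$ in probability and, by contraction,

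$$\|f_{n,\theta}-f_\theta\|\le\frac{\|\Phi_{P_n}(\theta,f_\theta)-\Phi_P(\theta,f_\theta)\|}{1-\kappa}=O_P(n^{-1/2}).\tag{10}$$

It follows that $p_n(\theta)\to p(\theta)$ in probability. By the Arzelà–Ascoli theorem, pointwise convergence and the bound on three derivatives give

$$p_n\to p\quad\text{in }C^2(\Theta),\text{ in probability}.\tag{11}$$

**(e) The maximum of $p$.** Write $\Lambda_\theta=\Lambda_{P,f_\theta}$, so that $d\Lambda_\theta=e^{f_\theta-f_0}d\Lambda_0$. Let $l_\theta=\delta f_\theta(T)+\psi(\theta,\Lambda_\theta(T))$, so that $p(\theta)=Pl_\theta$. Define

$$h=\dot f_{\theta_0},\qquad H(t)=\int_0^th\,d\Lambda_0,\qquad s=\dot l_{\theta_0}=\delta h(T)+\dot\psi-qH(T),\qquad I=P[ss^\top].$$

From now on, omitted arguments are $(\theta_0,\Lambda_0(T))$.

Consider the frailty model with survival function $S_\theta(t\mid D)=L_v(\Lambda_\theta(t)e^{\gamma^\top D})$ and the true censoring law, where $L_v$ is the Laplace transform of $e^F$ for $F\sim N(-v/2,v)$. Its likelihood ratio against the true model is $e^{l_\theta-l_{\theta_0}}$. Hence

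$$E[e^{l_\theta-l_{\theta_0}}\mid D]=1,\qquad E[1\{T>t\}e^{l_\theta-l_{\theta_0}}\mid D]=P(C>t\mid D)\,S_\theta(t\mid D).\tag{12}$$

For fixed $D$, the function $l_\theta$ and its derivatives are bounded, so both identities may be differentiated. The first gives $E[s\mid D]=0$ and $\ddot p(\theta_0)=-I$. By Jensen's inequality it also gives $p(\theta)\le p(\theta_0)$, with equality only if $l_\theta=l_{\theta_0}$ almost surely.

Let $t$ decrease to the last zero of $\Lambda_0$, so that $x=\Lambda_0(t)\downarrow0$. Both $\Lambda_\theta(t)$ and $\dot\Lambda_\theta(t)$ are $O(x)$. The function $\log\{(1-L_v(y))/y\}$ is smooth for $v,y\ge0$ and equals $-\frac12e^vy+O(y^2)$. So, for fixed $D$,

$$\log\{1-S_\theta(t\mid D)\}=\log\Lambda_\theta(t)+\gamma^\top D-\tfrac12\Lambda_\theta(t)e^{v+\gamma^\top D}+O(x^2),\tag{13}$$

and the $\theta$-gradient of the remainder is also $O(x^2)$. Note that $\operatorname{Var}D$ is nonsingular by A2 and A4.

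Suppose $p(\theta)=p(\theta_0)$. Then $S_\theta=S_{\theta_0}$ on $[0,\tau)$ by (12) and A4, and (13) gives, for almost every $D$,

$$\log\frac{\Lambda_\theta(t)}x+(\gamma-\gamma_0)^\top D=\tfrac12\big\{\Lambda_\theta(t)e^{v+\gamma^\top D}-xe^{v_0+\gamma_0^\top D}\big\}+O(x^2).$$

The first term is free of $D$ and the right side tends to zero. Hence $\gamma=\gamma_0$ and $\Lambda_\theta(t)/x\to1$. Dividing by $x$ and taking the limit again shows that $(e^v-e^{v_0})e^{\gamma_0^\top D}$ is free of $D$. So $v=v_0$ if $\gamma_0\ne0$.

Suppose next that $u^\top s=0$ almost surely, where $u=(u_\gamma,u_v)$. Then $u^\top\dot S_{\theta_0}=0$ by (12), and (13) gives

$$\frac{u^\top H(t)}x+u_\gamma^\top D=\frac x2\,e^{v_0+\gamma_0^\top D}\Big\{\frac{u^\top H(t)}x+u_\gamma^\top D+u_v\Big\}+O(x^2).$$

The same two limits give first $u_\gamma=0$ and $u^\top H(t)/x\to0$, and then $u_v=0$ if $\gamma_0\ne0$.

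Thus every maximizer of $p$ has $\gamma=\gamma_0$, and the $\gamma$-block of $I$ is positive definite. If $\gamma_0\ne0$, then $\theta_0$ is the only maximizer and $I$ is positive definite.

**(f) The profile score.** We claim that

$$\dot p_n(\theta_0)=P_ns+O_P(n^{-1}).\tag{14}$$

Let $\hat\Lambda=\Lambda_{P_n,f_{n,\theta_0}}$, $\tilde\Lambda=\Lambda_{P_n,f_0}$ and $\hat H(t)=\int_{[0,t]}h\,d\hat\Lambda$. By (10), the total variation of $\hat\Lambda-\tilde\Lambda$ is $O_P(n^{-1/2})$. With (5), this gives $\|\hat\Lambda-\Lambda_0\|+\|\hat H-H\|=O_P(n^{-1/2})$.

The derivative (8) vanishes at the fixed point, so $\dot p_n(\theta_0)=\partial_\theta\ell_{P_n}+\partial_f\ell_{P_n}[h]$ there. Taylor's formula, with a tame remainder, yields

$$\begin{aligned}
\dot p_n(\theta_0)&=P_n\big[\delta h(T)+\dot\psi(\theta_0,\hat\Lambda(T))-q(\theta_0,\hat\Lambda(T))\hat H(T)\big]\\
&=P_ns-\int P_ng_t\;d(\hat\Lambda-\Lambda_0)(t)+O_P(n^{-1}),
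\end{aligned}$$

where $g_t=1\{T\ge t\}\{\dot q+q'H(T)+q\,h(t)\}$.

The fixed-point equation reads $e^{f_\theta(t)}P[1\{T\ge t\}q(\theta,\Lambda_\theta(T))]=1$. Differentiating it at $\theta_0$ gives $Pg_t=0$ for every $t$. By (5), $\sup_t|P_ng_t|=O_P(n^{-1/2})$, so the integral against $\hat\Lambda-\tilde\Lambda$ is $O_P(n^{-1})$.

The integral against $\tilde\Lambda-\Lambda_0$ equals $n^{-2}\sum_{i,j}\zeta(O_i,O_j)$, where

$$\zeta(O_i,O_j)=\delta_je^{f_0(T_j)}g_{T_j}(O_i)-\int g_t(O_i)\,d\Lambda_0(t).$$

This kernel is bounded by a tame function of $O_i$, so the diagonal contributes $O_P(n^{-1})$. It has mean zero in either argument when the other is fixed. Off-diagonal terms with different index sets $\{i,j\}$ are therefore uncorrelated, and their sum has second moment $O(n^2)$. This proves (14).

**(g) Conclusion.** The maximizer $\hat\theta$ exists because $p_n$ is continuous on a compact set. By (11) and (e), $\hat\gamma\to\gamma_0$ in probability, and (6) gives consistency.

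If $v_0>0$ and $\gamma_0\ne0$, then $\hat\theta$ converges to the interior point $\theta_0$, so $\dot p_n(\hat\theta)=0$ with probability tending to one. By (11) and (14),

$$\dot p_n(\hat\theta)=P_ns-\{I+o_P(1)\}(\hat\theta-\theta_0)+O_P(n^{-1}).\tag{15}$$

Hence $\hat\theta-\theta_0=I^{-1}P_ns+o_P(n^{-1/2})$.

Let $W^\perp$ be the residual of $W$ after linear projection on $(1,Z)$, and let $\varphi=W^\perp R/E[(W^\perp)^2]$. Least squares gives $\hat\alpha_W-\alpha_W=P_n\varphi+o_P(n^{-1/2})$, with $P\varphi=0$ and $P\varphi^2=\operatorname{Var}R/E[(W^\perp)^2]=\omega^2$. Expanding (6),

$$\hat\beta_X^{\rm IV}-\beta_X=P_n\Big[a^\top I^{-1}s+\frac{\beta_R}{\alpha_W}\varphi\Big]+o_P(n^{-1/2}).$$

The two terms are uncorrelated, since $\varphi$ is a function of $D$ and $E[s\mid D]=0$. The central limit theorem gives (4).

Let $\hat a$ be $a$ with $\hat\alpha_W$ in place of $\alpha_W$. The change of coordinates in (a) is linear, so (11) gives

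$$n\,\mathrm{se}_2^2=\hat a^\top\{-\ddot p_n(\hat\theta)\}^{-1}\hat a\to a^\top I^{-1}a$$

in probability. Also $n\,\mathrm{se}_1^2\to\omega^2$ and $\hat b_R\to\beta_R$, so $\hat\sigma^2$ is consistent. If $v$ is held at $v_0$, the same argument applies to $\gamma$ alone, for which (e) required no restriction. $\square$

**Remark.** The original proof identifies the variance with the second-stage inverse information, which is the first term of (4). The second term is positive exactly when $U$ is a confounder. Intervals that omit it then have asymptotic coverage below the nominal level.

## 3. Counterexamples to the original statement

### 3.1 Censoring Depends on the Unmeasured Confounder

Dependent censoring is known to obstruct identification (Tsiatis, 1975). It does so even within the Gaussian model (1)–(2).

Let $W,Z,U,\epsilon$ be independent standard normal variables and let $X=W+U+\epsilon$. For $\beta\in\{-1,1\}$, let $Y$ have hazard $1\{t>1\}e^{\beta X+2U}$. The variable $G=U-\epsilon=2U-X+W$ is $N(0,2)$ and independent of $D$. Given $(D,U)$, and independently of $Y$, set $C=2$ with probability $e^{-(G+2\beta X)^2/4}$ and $C=1$ otherwise. Both models satisfy A1, A2, A4 and the original condition $C\perp Y\mid(X,Z,U,W)$.

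The identity

$$\tfrac14G^2+\tfrac14(G+2\beta X)^2=\tfrac12(G+\beta X)^2+\tfrac12X^2$$

shows that $P(C=2\mid D)=2^{-1/2}e^{-X^2/2}$, and that $G+\beta X$ is standard normal given $D$ and $C=2$. Subjects with $C=1$ have $(T,\delta)=(1,0)$. For the others, the log-hazard after time 1 is $(X-W)+(G+\beta X)$, whose conditional law does not depend on $\beta$.

The observations therefore have the same law for $\beta_X=1$ and $\beta_X=-1$. No estimator is consistent in both models, so the original statement fails however Step 2 is implemented.

### 3.2 The Frailty Variance Is Zero but Is Estimated

Assume A1–A4 with $\beta_U=0$ and $\gamma_0\ne0$. Then $\beta_R=0$, and $v_0=0$ is a boundary point, as in Self and Liang (1987). Parts (a)–(f) and (15) remain valid. The first-order condition becomes $\dot p_n(\hat\theta)=-\nu e_4$, where $e_4=(0,0,0,1)^\top$, $\nu\ge0$, $\hat v\ge0$ and $\nu\hat v=0$. Solving (15) under these constraints gives

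$$\sqrt n(\hat\beta_X^{\rm IV}-\beta_X)\xrightarrow{\ \mathcal L\ }a^\top\xi+c\max(-\xi_4,0),\qquad \xi\sim N(0,I^{-1}),\quad c=\frac{a^\top I^{-1}e_4}{e_4^\top I^{-1}e_4}.$$

This limit has nonzero mean unless $c=0$.

To compute $c$, put $\Xi(t)=(D,-\Lambda_0(t)e^{\gamma_0^\top D})$, and let $\mathcal M(t)=\delta1\{T\le t\}-e^{\gamma_0^\top D}\Lambda_0(t\wedge T)$ be the counting-process martingale. At $v_0=0$ the formulas in (b) give $s=\int(\Xi+h)\,d\mathcal M$. The equation $Pg_t=0$ says that $-h(t)$ is the mean of $\Xi(t)$ under the weights $1\{T\ge t\}e^{\gamma_0^\top D}$. With $\operatorname{Cov}_t$ denoting covariance under these weights,

$$I=\int\operatorname{Cov}_t\{\Xi(t)\}\,e^{-f_0(t)}\,d\Lambda_0(t).$$

Now take $(W,Z)$ Gaussian, $C\equiv\tau$, $\beta_Z=0$ and $\beta_X\ne0$. Then $D$ is an affine function of $X$ plus a vector independent of $(X,T)$. Hence $I_{\gamma v}$ is $I_{Xv}/I_{XX}$ times the first column of $I_{\gamma\gamma}$, and block inversion gives $c=-I_{Xv}/I_{XX}$. This is nonzero, because $\operatorname{Cov}_t(X,e^{\beta_XX})$ has the sign of $\beta_X$ for every $t$. The condition $v_0>0$ therefore cannot be dropped when $v$ is estimated.

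## 4. Discussion

The contraction (9) handles the unknown baseline hazard. It produces the maximizer, bounds it, makes it smooth in $\theta$ and gives its rate of convergence. Differentiating the same fixed-point equation supplies the orthogonality needed for the score. The only information that must then be shown nonsingular is a $4\times4$ matrix, and the only uniform probabilistic bound is (5).

The result is a corrected form of the original theorem, since Section 3 shows that the literal form is false. Under A1–A4 it covers every confounded model, including $\beta_X=0$, with both the baseline and the frailty variance unknown. When the frailty law is fully specified, it covers all values of the coefficients.

One degenerate case is only partly settled. If $\beta_X=\beta_Z=\alpha_U\beta_U=0$, survival is independent of all measured variables and $v$ is not identified. When $v$ is nevertheless estimated, we prove consistency but give no limit law. The proof also relies on the finite horizon and moments in A4, a compact range for $(b,v)$, and the normality of $U$ given $Z$. It concerns the likelihood (3), which is the one targeted by Vaida and Xu (2000), and makes no claim about penalized approximations to it.

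## References

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.

Elbers, C. and G. Ridder (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* 49, 403–409.

Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli* 22, 589–614.

Hunter, D. R. and K. Lange (2002). Computing estimates in the proportional odds model. *Ann. Inst. Statist. Math.* 54, 155–168.

Kosorok, M. R., B. L. Lee and J. P. Fine (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* 32, 1448–1491.

Martínez-Camblor, P., T. A. MacKenzie, D. O. Staiger, P. P. Goodney and A. J. O'Malley (2019). Adjusting for bias introduced by instrumental variable estimation in the Cox proportional hazards model. *Biostatistics* 20, 80–96. arXiv:1711.02725.

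Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22, 712–731.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* 23, 182–198.

Orihara, S. (2022). Likelihood-based instrumental variable methods for Cox proportional hazard models. arXiv:2206.01302.

Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. *Ann. Statist.* 26, 183–214.

Ripatti, S. and J. Palmgren (2000). Estimation of multivariate frailty models using penalized partial likelihood. *Biometrics* 56, 1016–1022.

Rivers, D. and Q. H. Vuong (1988). Limited information estimators and exogeneity tests for simultaneous probit models. *J. Econometrics* 39, 347–366.

Self, S. G. and K.-Y. Liang (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.* 82, 605–610.

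Severini, T. A. and W. H. Wong (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* 20, 1768–1802.

Slud, E. V. and F. Vonta (2005). Efficient semiparametric estimators via modified profile likelihood. *J. Statist. Plann. Inference* 129, 339–367.

Terza, J. V., A. Basu and P. J. Rathouz (2008). Two-stage residual inclusion estimation: addressing endogeneity in health econometric modeling. *J. Health Econ.* 27, 531–543.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14, 438–443.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

Vaida, F. and R. Xu (2000). Proportional hazards model with random effects. *Stat. Med.* 19, 3309–3324.
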